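# Specification testing under absolute regularity: optimal rates and the range of the Wilks phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Lee [*Ann. Statist.* **41** (2013) 1166–1203] showed that the generalized likelihood ratio (GLR) and loss function tests behave under geometric $\beta$-mixing as they do under independence. We determine how much dependence specification testing can bear. The response is bounded, the design density is bounded above and below, the null model is linear in its parameters, and the alternatives have Sobolev smoothness $s$ in dimension $p$. We obtain the minimax $L_2$ separation radius, up to constants, for every sample size and every bound $\{\beta_j\}$ on the mixing coefficients. With no further condition, the rate for independent data is attainable if and only if $\sum_j j\beta_j<\infty$. With bounded bivariate design densities and $\beta_j=j^{-a}$, it is attainable if and only if $a\ge\min\{4/3,\,8s/(4s+3p)\}$. Strictly above this threshold, for $s>3p/8$ and nondegenerate errors, a kernel statistic that uses the optimal bandwidth order and omits pairs close in time has the null limit and local power of the independent case. At the bandwidths of Hong and Lee, the $U$-statistics underlying the GLR and loss function tests share this property when $a>2$, but their worst-case size tends to one for every $a<2$.

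## 1. Introduction

Smoothing provides a general way to test a parametric regression model against an unspecified alternative. For independent observations its limits are well understood. Departures with smoothness $s$ in dimension $p$ can be detected at $L_2$ distance $n^{-2s/(4s+p)}$ and at no smaller order [Ingster (1993), Ingster and Sapatinas (2009)]. For parametric null models, see Horowitz and Spokoiny (2001), Guerre and Lavergne (2002) and Sang, Lin and Zhu (2026). The GLR test of Fan, Zhang and Zhang (2001) attains this rate. It also exhibits the Wilks phenomenon: its null limit is free of nuisance functions.

Hong and Lee (2013) proposed a more efficient test based on loss functions, and studied both tests for time series. They require $E(\varepsilon_t|X_t)=0$ but no martingale difference property. Nevertheless, no autocovariance enters their limit laws or their local powers. Their conditions include geometric $\beta$-mixing and bounded bivariate densities of the regressors. Related limit theorems are due to Tenreiro (1997), Hjellvik, Yao and Tjøstheim (1998) and Fan and Li (1999).

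Dependence is not always harmless. Zhou (2014) found that the Wilks phenomenon can fail for time-varying coefficient models, and Gao, Wang and Yin (2013) developed a separate limit theory for long-range dependence. Slow mixing has been studied in estimation by Viennet (1997) and Deb and Mukherjee (2024). For specification testing, however, we know of no lower bound that involves the mixing coefficients. Without one, it is not possible to say when dependence is free of cost, or which test is optimal when it is not.

In this paper we answer these questions for bounded responses, null models linear in their parameters and Sobolev alternatives. One formula gives the minimax separation radius for every mixing sequence, with or without a bound on the bivariate densities. The upper and lower bounds differ by a constant that does not depend on the sample size, the mixing sequence or that bound.

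The formula shows that summability of the mixing coefficients is neither sufficient nor necessary for the classical rate. Take $s=2$, bounded bivariate densities and $\beta_j=j^{-a}$. With one regressor, no test attains $n^{-4/9}$ when $1<a<4/3$. With three regressors, the classical rate survives down to $a=16/17$.

We also find where the Wilks phenomenon ends, again with bounded bivariate densities. At the bandwidths of Hong and Lee, the $U$-statistics underlying the GLR and loss function tests have the critical exponent $a=2$. Omitting pairs that are close in time lowers this exponent to the point below which every test loses in rate.

Section 2 describes the model and the kernel statistics. Section 3 gives the optimal rate. Section 4 derives the limit distributions, and Section 5 compares the tests. Section 6 concludes. The proofs are in the Appendix.

## 2. Kernel specification tests

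We observe $Z_t=(X_t,Y_t)$ for $t=1,\dots,n$, with $n\ge3$, and write
$$Y_t=g_0(X_t)+\varepsilon_t,\qquad E(\varepsilon_t|X_t)=0 .$$
The regressor $X_t$ lies in $\mathbb G=[0,1]^p$ and may include lagged responses. Let $\beta(j)$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge j}$ and the product of their laws. Fix a sequence $1\ge\beta_1\ge\beta_2\ge\dots\ge0$ and a number $J\in[2,\infty]$.

**Assumption A.1.** (i) $\{Z_t\}$ is strictly stationary and $\beta(j)\le\beta_j$ for all $j\ge1$. (ii) $|Y_t|\le1$. (iii) $X_t$ has a density with $C_0^{-1}\le f\le C_0$ on $\mathbb G$. (iv) For every $j\ge1$, $(X_0,X_j)$ has a density bounded by $J$. When $J=\infty$, part (iv) is void.

**Assumption A.2.** The null model is $\{z(x)'\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is bounded and contains $0$. The components of $z$ are bounded, linearly independent elements of the Sobolev space $H^s(\mathbb G)$, where $s>0$.

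Write $\|\cdot\|$ for the norm of $L_2(\mathbb G)$. Among the processes satisfying Assumption A.1, we test
$$\mathbb H_0:\ g_0=z'\theta\ \text{ for some }\theta\in\Theta$$
against
$$\mathbb H_A(\rho):\ \|g_0\|_{H^s}\le L,\qquad \inf_{\theta\in\Theta}\|g_0-z'\theta\|\ge\rho .$$
Fix $\alpha\in(0,1/2)$. The minimax separation radius $\rho_n^*$ is the infimum of those $\rho$ for which some test has size at most $\alpha$ and power at least $1-\alpha$ throughout $\mathbb H_A(\rho)$.

Let $\hat\varepsilon_t$ be the least squares residuals. Kernel tests rest on statistics of the form
$$T_n=\frac1n\sum_{r\ne t}\hat\varepsilon_r\hat\varepsilon_tW_n(X_r,X_t).\tag{2.1}$$
Let $\mathbf K_h$ be the product kernel built from $K$ with bandwidth $h$. The leading terms of the loss function and GLR tests have the kernels
$$W^q_n(x,y)=\int_{\mathbb G}\frac{\mathbf K_h(x-u)\mathbf K_h(y-u)}{f(u)}\,du,\qquad W_n^\lambda(x,y)=\Big[\frac1{f(x)}+\frac1{f(y)}\Big]\mathbf K_h(x-y)-W^q_n(x,y),\tag{2.2}$$
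as shown in the Appendix of Hong and Lee (2013). Our statements about those two tests concern these leading terms.

## 3. Optimal rate of testing

Think of $D\ge1$ as the number of cells in a partition of $\mathbb G$. For integers $\ell\ge1$, define
$$\Lambda_D^2(\ell)=\sum_{1\le i\le j\le\ell}\min(J,D,D^2\beta_i)\,\beta_j,\qquad V_D^2(\ell)=D+\Lambda_D^2(\ell).$$
The term $D$ is the order of the variance of a kernel statistic under independence, and $\Lambda_D^2(\ell)$ is what lags up to $\ell$ can add. Put
$$\ell_D=\min\{\ell\ge1:\ n\beta_\ell\le\max(\ell,V_D(\ell))\},\qquad R_n(D)=\frac{V_D(\ell_D)}n,$$
and
$$\rho_n^2=\sup_{D\ge1}\min\{D^{-2s/p},R_n(D)\}.\tag{3.1}$$

The test is as follows. Take $D=\max\{1,(2\rho_n^2)^{-p/(2s)}\}$ and $h=1/\lfloor D^{1/p}\rfloor$, and divide $\mathbb G$ into cubes of side $h$. Let $\Pi$, with kernel $\Pi(x,y)$, be the $L_2$ projection onto the piecewise polynomials of degree at most $\lfloor s\rfloor$. Let $\mathcal T_1$ and $\mathcal T_2$ be the first and the last $m=\lfloor n/3\rfloor$ time points, and set
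$$\hat m_k(\theta)=\frac1m\sum_{t\in\mathcal T_k}[Y_t-z(X_t)'\theta]\,\Pi(X_t,\cdot),\qquad Q_n=\inf_{\theta\in\Theta}\langle\hat m_1(\theta),\hat m_2(\theta)\rangle .\tag{3.2}$$
This is a quadratic loss statistic whose two factors come from distant parts of the sample. For cross statistics with independent data, see Kim and Ramdas (2024).

**Theorem 1 (Minimax separation radius).** *Under Assumptions A.1 and A.2,*
$$c\rho_n\le\rho_n^*\le C\rho_n ,$$
*where $c,C\in(0,\infty)$ depend only on $p,s,L,C_0,z,\Theta$ and $\alpha$. The upper bound is attained by rejecting when $Q_n>C'\rho_n^2$, for a constant $C'$ of the same kind. The lower bound holds even if $X_t$ is known to be uniform, $Y_t\in\{-1,1\}$ and the null hypothesis is $g_0=0$.*

The least favorable processes hide the misspecification in rare episodes, during which the regressor stays in a small cube and the errors share a random sign. An episode enters the regression function in proportion to its length, but it carries at most one sign's worth of information.

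Boundedness of $Y_t$ can be relaxed at a logarithmic cost. If Assumption A.1(ii) is replaced by $Ee^{|Y_t|}\le C_1$, with $C_1\ge e$, the proof gives $c\rho_n\le\rho_n^*\le C\rho_n\log n$.

We next evaluate (3.1). Let $e_0=2s/(4s+p)$, and put
$$e_1=\frac{as}{2as+p},\quad e_2=\frac{as}{2as+(2-a)p}\quad(1<a<2),\qquad e_1=e_2=\frac{2as}{(1+a)(2s+p)}\quad(0<a<1).$$

**Theorem 2 (Cost of dependence).** *Suppose Assumptions A.1 and A.2 hold, with $\{\beta_j\}$ and $J$ fixed as $n\to\infty$.*

*(i) Let $J=\infty$. Then $\rho_n^*\asymp n^{-e_0}$ if and only if $\sum_jj\beta_j<\infty$.*

*(ii) Let $J=\infty$ and $\beta_j=j^{-a}$, with $0<a<2$ and $a\ne1$. Then $\rho_n^*\asymp n^{-e}$, where*
$$e=\max\Big\{\frac{2as}{(2a+4)s+ap},\ e_1\Big\}.$$

*(iii) Let $J<\infty$ and $\beta_j=j^{-a}$, with $a>0$. Then $\rho_n^*\asymp n^{-e_0}$ if and only if*
$$a\ge a^*:=\min\Big\{\frac43,\ \frac{8s}{4s+3p}\Big\}.$$
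*If $a<a^*$ and $a\ne1$, then $\rho_n^*\asymp n^{-e}$, where $e=\max\{3a/(4+4a),\,e_2\}$.*

The excluded values of $a$ are covered by Theorem 1 and may involve logarithms. Table 1 gives some exponents. It shows that the bound on the bivariate densities, often viewed as a technical condition, changes what can be detected.

**Table 1.** Exponent $e$ of the optimal rate $n^{-e}$, for $s=2$ and $\beta_j=j^{-a}$

| | $a=1/2$ | $a=5/4$ | $a=3/2$ | $a>2$ |
|---|---|---|---|---|
| $p=1$, $J<\infty$ | 4/15 | 10/23 | 4/9 | 4/9 |
| $p=1$, $J=\infty$ | 4/15 | 5/12 | 3/7 | 4/9 |
| $p=3$, $J<\infty$ | 1/4 | 4/11 | 4/11 | 4/11 |
| $p=3$, $J=\infty$ | 4/21 | 5/16 | 1/3 | 4/11 |

## 4. Asymptotic null distribution and local power

The critical value in Theorem 1 uses the bound $\{\beta_j\}$. We now ask when standard normal critical values suffice. Below, $|x-y|$ is the maximum norm.

**Assumption A.3.** (i) $h^{-p}\asymp n^\gamma$ with $0<\gamma<4/5$. (ii) $W_n(x,y)=\langle F_x,AF_y\rangle$, where $x\mapsto F_x$ is a measurable map into a separable Hilbert space, $A$ is a self-adjoint contraction, and
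$$|\langle F_x,F_y\rangle|+|W_n(x,y)|\le Ch^{-p}\mathbf 1(|x-y|\le Ch).$$
(iii) $W_n(x,y)\ge ch^{-p}$ when $|x-y|\le ch$, for all large $n$.

The bandwidths of Hong and Lee correspond to $\gamma<1/2$. Let $K$ be a symmetric, compactly supported Lipschitz density with its maximum at $0$. Then (ii) and (iii) hold for the feasible kernel $(\mathbf K_h*\mathbf K_h)(x-y)$, and for both kernels in (2.2) when $f$ is fixed and continuous.

Only the representation of $W_n^\lambda$ needs comment. If $\chi$ is smooth, compactly supported and equal to $1$ near $0$, then $K=K'*(\chi\mathbf 1_{(0,\infty)})-K*(\chi'\mathbf 1_{(0,\infty)})$. So $\mathbf K$ is a finite sum of convolutions of bounded, compactly supported functions. It follows that $W_n^\lambda(x,y)=\langle F_x^1,F_y^2\rangle+\langle F_x^2,F_y^1\rangle$, with vector-valued functions $F_x^1,F_x^2$ bounded by $Ch^{-p}$ and supported within $Ch$ of $x$. We let $A$ exchange the two components.

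Define
$$a_\gamma=\min\Big\{\frac43,\ \frac{2-\gamma}{1+\gamma}\Big\},\qquad b=\lceil n^{1/(1+a_\gamma)}\rceil .$$
Cut the sample into consecutive blocks of length $b$, the last possibly shorter. Call $(r,t)$ *distant* if the blocks containing $r$ and $t$ are neither equal nor adjacent. Set
$$T_n^{\rm gap}=\frac1n\sum_{(r,t)\text{ distant}}\hat\varepsilon_r\hat\varepsilon_tW_n(X_r,X_t),\qquad \hat v_n^2=\frac2{n^2}\sum_{(r,t)\text{ distant}}\hat\varepsilon_r^2\hat\varepsilon_t^2W_n^2(X_r,X_t).$$
Deleting nearby pairs is an established device [Theiler (1986), Wang and Shao (2020)]. Here the block length depends on the bandwidth only.

Let $\theta_n$ be the population least squares coefficient, and put $U=Y-z(X)'\theta_n$ and $\delta_n=g_0-z'\theta_n$. With $(\bar X,\bar U)$ an independent copy of $(X,U)$, put
$$v_n^2=2E[U^2\bar U^2W_n^2(X,\bar X)],\qquad \psi_n=nE[\delta_n(X)\delta_n(\bar X)W_n(X,\bar X)]/v_n .$$
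Both quantities depend only on the law of a single observation.

**Theorem 3 (Wilks phenomenon).** *Suppose Assumptions A.1–A.3 hold, with $J<\infty$ fixed and $\beta_j=O(j^{-a})$. Consider any sequence of such processes with $\operatorname{var}(Y_t|X_t)\ge c>0$ and $\|\delta_n\|=O(n^{-1/2}h^{-p/4})$.*

*(i) If $a>a_\gamma$, then $T_n^{\rm gap}/\hat v_n-\psi_n\xrightarrow{d}N(0,1)$.*

*(ii) If $a>2$, then $T_n/\hat v_n-\psi_n\xrightarrow{d}N(0,1)$.*

Under $\mathbb H_0$ we have $\psi_n=0$. The process may change with $n$, so the convergence is uniform, and conditional heteroskedasticity is allowed. When $\gamma>1/2$, part (i) covers some nonsummable mixing coefficients.

The classical optimal bandwidth has $\gamma=2p/(4s+p)$. This is below $4/5$ when $s>3p/8$, and it gives $a_\gamma=a^*$. Thus Theorems 2 and 3 meet at the same exponent. Above $a^*$, the gap test has the local power that it would have with independent data. Below $a^*$, no test attains even the same rate.

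## 5. Relative efficiency

We now compare $T_n$ and $T_n^{\rm gap}$ with a common kernel and bandwidth. For $a>2$, Theorem 3 gives them equal local power. The next result shows that the exponent $2$ cannot be lowered.

**Theorem 4 (Failure of the untrimmed statistic).** *Suppose Assumptions A.2 and A.3 hold with $\gamma<2/3$. Let $J<\infty$ and $\beta_j=j^{-a}$ with $0<a<2$.*

*(i) There is a sequence of null processes satisfying Assumption A.1, with uniform $X_t$ and $\operatorname{var}(Y_t|X_t)=1$, along which $T_n/\hat v_n\to\infty$ in probability.*

*(ii) Suppose constants $c_n$ give the test $T_n/\hat v_n>c_n$ asymptotic size at most $\alpha$, uniformly over the null processes with this design and conditional variance. Then its power tends to $0$ against every sequence of i.i.d. local alternatives covered by Theorem 3.*

Hong and Lee found that the loss function test improves on the GLR test by a factor of about two to three for common univariate kernels. For $a_\gamma<a<2$, the choice of pairs matters more than the choice between the kernels in (2.2). Once corrected for size, neither untrimmed statistic has any power against the local alternatives of their comparison. Both gap statistics keep the size and the local power of the independent case.

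## 6. Conclusion

For bounded responses, null models linear in their parameters and Sobolev alternatives, (3.1) gives the cost of absolute regularity in specification testing up to a constant. A quadratic loss statistic attains this bound once its two factors are separated in time. With bounded bivariate densities and $s>3p/8$, the same separation preserves the Wilks phenomenon for every polynomial mixing exponent above $a^*$.

Hong and Lee allow nonlinear null models and require only a moment of order greater than eight, so our conditions do not contain theirs. We have not determined the optimal rates under polynomial moments or over Hölder balls, nor the price of adapting to $s$.

## Mathematical appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. In the proof of Theorem 1 they do not depend on $n$, $D$, $J$ or $\{\beta_j\}$. We also write $\|\cdot\|$ for a Hilbert space norm. Replacing $(i,j)$ by $(\lceil i/k\rceil,\lceil j/k\rceil)$ in $\Lambda_D^2$ shows that
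$$V_D(k\ell)\le kV_D(\ell),\qquad k=1,2,\dots\tag{A.1}$$

**Proof of Theorem 1.** The lower bound is Proposition A.2 below.

For the upper bound we may assume that $\rho_n$ is smaller than a given constant. Otherwise we take $C$ so large that $\mathbb H_A(C\rho_n)$ is empty, and $C'$ so large that the test never rejects, which is possible because $D$ and $Q_n$ are then bounded. Now $D^{-2s/p}=2\rho_n^2$, so (3.1) gives $R_n(D)\le\rho_n^2$. Also $h^s\le C\rho_n$.

Put $\delta=g_0-z'\theta$ and $\mu_\theta=E\hat m_1(\theta)=\Pi(\delta f)$. Under $\mathbb H_0$ some $\mu_\theta$ vanishes. Proposition A.1 then gives $Q_n\le C'\rho_n^2$ with probability at least $1-\alpha$.

Under the alternative, $\|\delta-\Pi\delta\|\le Ch^s\|\delta\|_{H^s}\le Ch^s$ [Dupont and Scott (1980)]. Hence
$$\|\mu_\theta\|\,\|\delta\|\ge\langle\delta f,\Pi\delta\rangle\ge C_0^{-1}\|\delta\|^2-Ch^s\|\delta\| ,$$
and $\|\mu_\theta\|\ge\rho/C_0-C\rho_n$ for all $\theta\in\Theta$. By Proposition A.1, the test rejects with probability at least $1-\alpha$ once $\rho/\rho_n$ exceeds a constant.

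Under the exponential moment condition, truncate $Y_t$ at $\pm2\log n$. This changes $Y_t$ in mean square norm, and hence $\mu_\theta$ in norm, by $O(1/n)$. Dividing $Y_t$ and $\theta$ by $2\log n$ gives Proposition A.1 with $R_n(D)$ multiplied by $4\log^2n$, and the same argument applies. $\square$

**Proposition A.1.** *For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. If $R_n(D)\le c_\eta$, then with probability at least $1-\eta$, for all $\theta$ in a given bounded set,*
$$\big|\langle\hat m_1(\theta),\hat m_2(\theta)\rangle-\|\mu_\theta\|^2\big|\le\tfrac12\|\mu_\theta\|^2+C_\eta R_n(D).$$

**Proposition A.2.** *For every $D\ge1$, $(\rho_n^*)^2\ge c\min\{D^{-2s/p},R_n(D)\}$.*

We use the following standard form of the coupling of Berbee (1979); see also Viennet (1997).

**Lemma A.1.** *Let $I_1,\dots,I_M$ be intervals of integers with $\min I_{k+1}-\max I_k\ge\ell$. On an extended probability space there are independent vectors $Z^*_{I_k}$, distributed as $Z_{I_k}$, such that $Z^*_{I_1}=Z_{I_1}$ and $P(Z^*_{I_k}\ne Z_{I_k})\le\beta_\ell$.*

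**Lemma A.2.** *Suppose $1\le h^{-p}\le D$ and $|\langle F_x,F_y\rangle|\le Ch^{-p}\mathbf 1(|x-y|\le Ch)$. For a bounded function $u$, put*
$$\mu=E[u(Z_0)F_{X_0}],\qquad\xi_t=u(Z_t)F_{X_t}-\mu,\qquad\Gamma^0=E[u^2(Z_0)F_{X_0}\otimes F_{X_0}].$$
*Let $\Gamma_\ell$ be the covariance operator of $\ell^{-1/2}\sum_{t=1}^\ell\xi_t$. Then $\|\mu\|\le C\|E(u(Z_0)|X_0=\cdot)\|$, and*
$$\|\Gamma^0\|_{\rm op}\le C,\qquad\|\Gamma^0\|^2_{\rm HS}\le CD,\qquad\|\Gamma_\ell-\Gamma^0\|_{\rm HS}\le C[1+\Lambda_D(\ell)].$$
*In particular, $\|\Gamma_\ell\|_{\rm HS}\le CV_D(\ell)$.*

**Proof of Lemma A.2.** The integral operator with kernel $\langle F_x,F_y\rangle$ has norm at most $C$ by Schur's test, and squared Hilbert–Schmidt norm at most $CD$. It has the same nonzero spectrum as $\int F_x\otimes F_x\,dx$. This gives the bounds on $\mu$ and $\Gamma^0$.

For $j\ge1$, write
$$\Sigma_j=E(\xi_0\otimes\xi_j)=\int F_x\otimes F_y\,\nu_j(dx,dy).$$
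Here $\nu_j$ is the image on $\mathbb G^2$ of the signed measure $(u\otimes u)(P_{Z_0,Z_j}-P_{Z_0}\otimes P_{Z_j})$. Thus $|\nu_j|(\mathbb G^2)\le C\beta_j$. For cubes $B,B'$ of side $Ch$, Assumption A.1 gives
$$|\nu_j|(B\times B')\le C\min(\beta_j,\,h^p,\,Jh^{2p}).$$
Integrating first with respect to $\nu_i$, we obtain
$$|\langle\Sigma_i,\Sigma_j\rangle_{\rm HS}|=\Big|\iint\langle F_x,F_{x'}\rangle\langle F_y,F_{y'}\rangle\,\nu_i(dx,dy)\,\nu_j(dx',dy')\Big|\le C\min(J,D,D^2\beta_i)\beta_j .$$
The same bound holds if either operator is replaced by its adjoint. Use it for $i\le j$ in the squared norm of the right side of
$$\Gamma_\ell-\Gamma^0+\mu\otimes\mu=\sum_{j=1}^{\ell-1}(1-j/\ell)(\Sigma_j+\Sigma_j^*).\qquad\square$$

**Proof of Proposition A.1.** Write $R=R_n(D)$. It suffices to obtain failure probability $C\eta$.

*Step 1.* Suppose $\beta_m>\eta$. Since $\min(J,D,D^2\beta_i)\ge\beta_i$, we have $V_D(\ell)\ge\eta\ell/\sqrt2$ for $\ell\le m$. If $\ell_D\ge m$, this gives $R\ge\eta/8$. If $\ell_D<m$, then $\eta n<\max(\ell_D,V_D(\ell_D))$, which gives $R\ge\eta^2/\sqrt2$.

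So $\beta_m\le\eta$ whenever $R<\eta^2/8$. At a cost of $\eta$ in probability, we may treat the data in $\mathcal T_1$ and $\mathcal T_2$ as independent.

*Step 2.* Put $u^0=Y$ and $u^i=z_i(X)$ for $1\le i\le d$. Let
$$\hat m_k^i=\frac1m\sum_{t\in\mathcal T_k}u^i(Z_t)\Pi(X_t,\cdot),\qquad\mu^i=E\hat m_k^i .$$
Cut each $\mathcal T_k$ into blocks of length $\ell=\lceil1/\eta\rceil\ell_D$, the last possibly shorter. Apply Lemma A.1 to its odd blocks and to its even blocks, independently for $k=1,2$. Stars denote the coupled quantities. By the definition of $\ell_D$, one of two cases holds.

If $n\beta_{\ell_D}\le\ell_D$, the probability that any observation changes is at most $2(m/\ell)\beta_\ell\le\eta$.

If $n\beta_{\ell_D}\le V_D(\ell_D)$, many observations may change, but their effect is small. The inner product $\langle\hat m_1^i,\hat m_2^j\rangle$ is an average of terms $u^i(Z_r)u^j(Z_t)\Pi(X_r,X_t)$, with $(Z_r,Z_r^*)$ independent of $(Z_t,Z_t^*)$. Moreover, $\sup_xE|\Pi(x,X_t)|\le C$. Replacing one argument at a time gives
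$$E|\langle\hat m_1^i,\hat m_2^j\rangle-\langle\hat m_1^{i*},\hat m_2^{j*}\rangle|\le C\beta_\ell\le CR .$$
In either case, with probability at least $1-\eta$, all these inner products change by at most $C_\eta R$.

*Step 3.* Put $e_k^i=\hat m_k^{i*}-\mu^i$. Its covariance operator is dominated by $2m^{-2}\sum_I|I|\Gamma_{|I|}$, where the sum runs over the blocks. By Lemma A.2 with $F_x=\Pi(x,\cdot)$ and by (A.1), its Hilbert–Schmidt norm is at most $C_\eta R$.

Let $P_0$ be the projection onto the span of $\mu^0,\dots,\mu^d$. Then
$$E\langle e_1^i,e_2^j\rangle^2\le C_\eta R^2,\qquad E\|P_0e_k^i\|^2\le C_\eta R .$$
With $e_k=e_k^0-\sum_i\theta_ie_k^i$, we have
$$\langle\hat m_1^*(\theta),\hat m_2^*(\theta)\rangle=\|\mu_\theta\|^2+\langle\mu_\theta,P_0(e_1+e_2)\rangle+\langle e_1,e_2\rangle .$$
The middle term is at most $\frac12\|\mu_\theta\|^2+\frac12\|P_0(e_1+e_2)\|^2$ in absolute value. Markov's inequality for the finitely many variables above completes the proof. $\square$

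To prove Proposition A.2 we construct *episode processes*. Rare long sojourns are a classical source of extremal mixing examples [Davydov (1973), Doukhan, Massart and Rio (1994)]. We combine that idea with the random signs of Ingster (1993).

Take finitely many disjoint cubes $B_q\subset\mathbb G$ with volumes $\kappa_q$, and functions $\varphi_q$ supported on $B_q$ with $|\varphi_q|\le1$. For lengths $1\le l\le\bar l$, take weights $w_{q,l}\ge0$ and numbers $\zeta_{q,l}\in[-1,1]$. Put $w_q=\sum_lw_{q,l}$ and $w=\sum_qw_q$.

For each $t\in\mathbb Z$, each $q$ and $l$, and each $\sigma=\pm1$, draw an independent Poisson number of episodes with mean $w_{q,l}(1+\sigma\zeta_{q,l})/(2l)$. Such an episode has cube $B_q$ and sign $\sigma$, and covers the times $t,\dots,t+l-1$. Given the episodes, draw the observations independently as follows.

- If exactly one episode covers $t$, we say that it *governs* $t$. Then $X_t$ is uniform on its cube, and $Y_t=\pm1$ has conditional mean $\sigma\varphi_q(X_t)$.
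- Otherwise $Y_t$ is a fair sign, and $X_t$ independently has density $f_0=(1-e^{-w}\sum_qw_q\kappa_q^{-1}\mathbf 1_{B_q})/(1-we^{-w})$.

**Lemma A.3.** *Suppose that, for all $q$ and all $j\ge1$,*
$$w_q\le\frac{\kappa_q}{10},\qquad\sum_{l\ge2}w_{q,l}\le\frac{J\kappa_q^2}{10},\qquad3\sum_q\sum_{l>j}w_{q,l}\le\beta_j .\tag{A.2}$$

*(i) The episode process satisfies Assumption A.1, $X_t$ is uniform, and $g_0=e^{-w}\sum_{q,l}\kappa_q^{-1}w_{q,l}\zeta_{q,l}\varphi_q$.*

*(ii) Let $S_q=\kappa_q^{-1}\sum_llw_{q,l}$, $S^2=\sum_qS_q^2>0$ and $\kappa=\min_q\kappa_q$. If $\bar l\le n$, then*
$$(\rho_n^*)^2\ge c\min\{\kappa^{2s/p},\ S/n,\ \kappa S^2/\bar l^{\,2}\}.$$

**Proof of Lemma A.3.** (i) A given time is governed by an episode of type $(q,l,\sigma)$ with probability $e^{-w}w_{q,l}(1+\sigma\zeta_{q,l})/2$. This gives the law of $X_t$ and the formula for $g_0$. Since $w\le1/10$, we have $0\le f_0\le10/9$.

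The probability that one episode with cube $B_q$ governs both $0$ and $j$ is at most $\sum_{l\ge2}w_{q,l}$. The probability that they are governed by distinct episodes with cubes $B_q$ and $B_{q'}$ is at most $w_qw_{q'}$. Hence $(X_0,X_j)$ has density at most $J/10+(10/9+1/10)^2\le J$.

Let $\pi_j\le\sum_q\sum_{l>j}w_{q,l}$ be the probability that some episode covers both $0$ and $j$. Deleting all such episodes changes the process with probability at most $\pi_j$, and makes its past and future independent. Comparing the joint laws and the two marginal laws gives $\beta(j)\le3\pi_j\le\beta_j$.

(ii) Fix $d+1$ smooth functions with supremum norm $1$ and disjoint supports inside the unit cube, and rescale them to $B_q$. Some linear combination $\varphi_q$ of them, with largest absolute coefficient $1$, satisfies $\int\varphi_qz=0$. Then $\|\varphi_q\|^2\asymp\kappa_q$.

For signs $\omega_q=\pm1$, set
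$$\zeta_{q,l}=\omega_q\,\epsilon\,l\,\kappa_q^{-1/2},\qquad\epsilon^2=c_1\min\Big\{\frac{\kappa^{2s/p}}{S^2},\ \frac1{nS},\ \frac{\kappa}{\bar l^{\,2}}\Big\},$$
with $c_1\le1$, so that $|\zeta_{q,l}|\le1$. The function $g_0=e^{-w}\epsilon\sum_q\omega_qS_q\kappa_q^{-1/2}\varphi_q$ is orthogonal to $z$, and $\|g_0\|^2\asymp\epsilon^2S^2$.

Disjointness of the supports gives $\|g_0\|_{H^k}\le C\kappa^{-k/p}\|g_0\|$ for integers $k$, and interpolation gives the same for $k=s$. For small $c_1$, every choice of signs therefore yields a process in $\mathbb H_A(c\epsilon S)$. The process with $\zeta\equiv0$ lies in $\mathbb H_0$.

The sample is generated from the episodes meeting $\{1,\dots,n\}$ by a mechanism that does not involve $\zeta$. So it suffices to compare the laws of those Poisson counts. Let $\mathcal L_\omega$ be their likelihood ratio with respect to $\zeta\equiv0$. Then
$$E_0(\mathcal L_\omega\mathcal L_{\omega'})=\exp\Big(\sum_q\omega_q\omega_q'I_q\Big),\qquad I_q=\sum_l\frac{n+l-1}l\,w_{q,l}\zeta_{q,l}^2\le2n\epsilon^2S_q .$$
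For independent fair signs, the mixture likelihood ratio has second moment
$$\prod_q\cosh I_q\le\exp(2n^2\epsilon^4S^2)\le\exp(2c_1^2).$$
For small $c_1$, the total variation distance between the mixture and the null law is below $1-2\alpha$. No test then has both errors at most $\alpha$. $\square$

**Proof of Proposition A.2.** First use $\lfloor D^{1/p}\rfloor^p$ cubes of volume $1/D$, with $\bar l=1$ and $w_{q,1}=1/(10D)$. Then $S\asymp\sqrt D$, and Lemma A.3 gives
$$(\rho_n^*)^2\ge c\min\{D^{-2s/p},\sqrt D/n\}.$$
This settles the case $\ell_D=1$, because $V_D^2(1)\le2D$.

Otherwise put $\ell=\ell_D-1$ and $\Lambda=\Lambda_D(\ell)$. By (A.1), $V_D(\ell_D)\le2(\sqrt D+\Lambda)$. It remains to show that
$$(\rho_n^*)^2\ge c\min\{D^{-2s/p},\Lambda/n\}.\tag{A.3}$$
The minimality of $\ell_D$ gives
$$n\beta_\ell>\max(\ell,\Lambda),\tag{A.4}$$
and in particular $\ell+1\le n$.

*Step 1: the finest resolution.* Let
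$$D'=\min\{D,\max(J,\sqrt{J/\beta_\ell})\},\qquad J'=\min(J,D').$$
For $i\le\ell$ we have $\min(J,D,D^2\beta_i)=\min(J',D'^2\beta_i)$, since both sides equal $J$ if $D'<D$. Also $D'\le J$ or $D'^2\beta_\ell\le J$. Therefore
$$\Lambda^2\ge\tfrac12\ell^2\beta_\ell\min(D',D'^2\beta_\ell).$$
If $D'\beta_\ell\ge1$, this and (A.4) give $\Lambda^2/(D'\ell^2)\ge\beta_\ell/2\ge\Lambda/(2n)$. If $D'\beta_\ell<1$, they give $n\Lambda\ge n\ell D'\beta_\ell/2\ge D'\ell^2/2$. In both cases,
$$\frac{\Lambda^2}{D'\ell^2}\ge\frac{\Lambda}{2n}.\tag{A.5}$$

*Step 2: the cubes.* Put $x_0=0$, $x_1=J'/D'^2$ and $x_{q+1}=x_q+\min(x_q,1/J')$ for $q\ge1$. Stop at the first $x_q\ge1$. Let $\Delta_q=x_q-x_{q-1}$ and $\tilde\kappa_q=\sqrt{\Delta_q/J'}$. Then
$$1/D'\le\tilde\kappa_q\le1/J',\qquad\Delta_q\le\min(\tilde\kappa_q,J\tilde\kappa_q^2).$$
From the second term on, the $\Delta_q$ double until they are capped at $1/J'$, after which $\tilde\kappa_q=\Delta_q$. Hence $\sum_q\tilde\kappa_q\le7$.

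Dyadic cubes of total volume at most $1$ can be placed disjointly in $\mathbb G$, largest first. Choose such cubes with $2^{-p}\tilde\kappa_q/7<\kappa_q\le\tilde\kappa_q/7$.

*Step 3: the episodes.* For $1\le j\le\ell$, let $t_{q,j}$ be the length of $(x_{q-1},x_q]\cap(0,\beta_j]$, and let $t_{q,\ell+1}=0$. Set $\bar l=\ell+1$, $w_{q,1}=0$ and
$$w_{q,l}=c_2(t_{q,l-1}-t_{q,l}),\qquad2\le l\le\ell+1 .$$
Then $\sum_{l>j}w_{q,l}=c_2t_{q,j}$, so (A.2) holds for a small $c_2$ depending only on $p$. Since $\sum_llw_{q,l}\ge c_2\sum_jt_{q,j}$,
$$S^2\ge c\sum_{1\le i\le j\le\ell}J'\sum_q\frac{t_{q,i}t_{q,j}}{\Delta_q}.$$

Fix $i\le j$. If $\beta_j\le x_1$, the term $q=1$ contributes $\min(J',D'^2\beta_i)\beta_j$. If $\beta_j>x_1$, the intervals contained in $(0,\beta_j]$ have total length at least $\beta_j/2$, because $x_{q+1}\le2x_q$. They contribute at least $J'\beta_j/2$. Thus $S\ge c\Lambda$.

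Finally, $\kappa\ge c/D'\ge c/D$. Lemma A.3(ii) and (A.5) now give (A.3). $\square$

**Proof of Theorem 2.** By Theorem 1 it suffices to evaluate $\rho_n$. Since $R_n(D)\ge\sqrt D/n$, we always have $\rho_n\ge n^{-e_0}$.

(i) If $\sum_jj\beta_j<\infty$, then $V_D^2(\ell)\le D(1+\sum_jj\beta_j)$, so $\rho_n\asymp n^{-e_0}$.

Otherwise all $\beta_j$ are positive. Fix $M\ge1$ and choose $\ell$ with $\sum_{j\le\ell}j\beta_j\ge M^2$. Take $D=(n/M)^{2p/(4s+p)}$. For large $n$ we have $D\beta_\ell\ge1$, so $V_D(\ell)\ge M\sqrt D$. We also have $\ell_D>\ell$, because $V_D(\ell)=o(n)$. Hence $R_n(D)\ge M\sqrt D/n=D^{-2s/p}$ and $\rho_n\ge(M/n)^{e_0}$. As $M$ is arbitrary, $n^{e_0}\rho_n\to\infty$.

For (ii) and (iii), let $0<a<2$, and put $J_D=\min(J,D)$ and $j_*=(D^2/J_D)^{1/a}$. Summation gives $\Lambda_D(\ell)\le C\sqrt{J_D}\,\ell^{1-a/2}$, and this is the exact order for $\ell\le j_*$. For $\ell>j_*$,
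$$\Lambda_D(\ell)\asymp\begin{cases}\sqrt{J_D}\,j_*^{1-a/2},&1<a<2,\\ D\ell^{1-a},&0<a<1.\end{cases}$$
Let $\ell_*=\lceil n^{1/(1+a)}\rceil$, so that $\ell_D\le\ell_*$.

(ii) Here $j_*=D^{1/a}$. We have $V_D(\ell)\ge c\ell$ for $\ell\le j_*$, and $V_D(\ell)\le C\ell$ for $\ell\ge j_*$. Therefore $\ell_D\asymp\ell_*$ when $D\le n^{a/(1+a)}$, and $\ell_D\asymp\max\{1,(n/\sqrt D)^{2/(a+2)}\}$ otherwise. This yields
$$\min\{1,R_n(D)\}\asymp\min\{1,\ (\sqrt D/n)^{2a/(a+2)},\ \Omega\},$$
where $\Omega=D^{1/a}/n$ for $a>1$ and $\Omega=Dn^{-2a/(1+a)}$ for $a<1$. Equating each of the last two terms to $D^{-2s/p}$ gives the two exponents.

(iii) Here $J_D\asymp1$. If $\ell_D<\ell_*$, then
$$\ell_*-1<n\beta_{\ell_D}\le V_D(\ell_D)\le V_D(\ell_*)\le C(\sqrt D+\ell_*^{1-a/2}).$$
This forces $\ell_*\le C\sqrt D$, and so $V_D(\ell_*)\le C\sqrt D$. Thus $R_n(D)\asymp V_D(\ell_*)/n$ in all cases. For $a\ne1$,
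$$R_n(D)\asymp\sqrt D/n+\min\{n^{-3a/(2+2a)},\Omega'\},$$
where $\Omega'=D^{2/a-1}/n$ for $a>1$ and $\Omega'=\Omega$ for $a<1$. Hence $\rho_n\asymp n^{-e}$ with
$$e=\min\{e_0,\max(3a/(4+4a),e_2)\}.$$
We have $e_2\ge e_0$ exactly when $a\ge4/3$, and $3a/(4+4a)\ge e_0$ exactly when $a\ge8s/(4s+3p)$.

Monotonicity of $\rho_n^*$ in $a$ settles the criterion for $a\ge2$, and for $a=1<a^*$. For $a=1\ge a^*$, use $R_n(D)\le C(\sqrt D/n+n^{-3/4})$. $\square$

For the remaining proofs, constants may depend on $J$ and on the constants in Theorem 3 and Assumption A.3. Assume $a>a_\gamma$, and put
$$D=h^{-p},\qquad N=\lceil n/b\rceil,\qquad k_n=\lceil\log n\rceil,\qquad\tau=1+\sum_{j\le k_nb}\min(1,D\beta_j).$$
We claim that
$$N\beta_b\to0,\qquad k_n\sqrt D=o(N),\qquad\Lambda_D(k_nb)=o(\sqrt D),\qquad\tau=o(D).\tag{A.6}$$
The first two relations follow from $a>a_\gamma$ and $\gamma<4/5$.

For the third, put $y_j=\min(\sqrt{\beta_j},D\beta_j)$. For $i\le j$ we have $\min(1,D^2\beta_i)\beta_j\le y_iy_j$, so $\Lambda_D(\ell)\le C\sum_{j\le\ell}y_j$. If $a>4/3$, use $y_j\le D^x\beta_j^{(1+x)/2}$ with some $x\in[0,1/2)$ satisfying $a(1+x)>2$. If $a\le4/3$, use $y_j\le\sqrt{\beta_j}$ and $b^{2-a_\gamma}\asymp D$.

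For the fourth, $\tau=O(D^{1/a})$ if $a>1$. If $a\le1$, then $a_\gamma<1$ and $k_nb=o(D)$.

By Lemma A.2, uniformly in $\ell\le k_nb$,
$$\|\Gamma_\ell-\Gamma^0\|_{\rm HS}=o(\sqrt D),\qquad\|\Gamma_\ell\|_{\rm op}=o(\sqrt D),\qquad\|\Gamma_\ell\|_{\rm HS}=O(\sqrt D).\tag{A.7}$$

For a bounded $u$ and the corresponding $\xi_t$, let $H^{\rm gap}$ be the sum of $n^{-1}\langle\xi_r,A\xi_t\rangle$ over the distant pairs. Let $H^{\rm near}$ be the sum over the other pairs with $r\ne t$.

**Proposition A.3.** *For bounded $u$, $H^{\rm near}=O_p(\tau)+o_p(\sqrt D)$ and $H^{\rm gap}=O_p(\sqrt D)$. For $u=U$, $H^{\rm gap}/v_n\xrightarrow{d}N(0,1)$.*

**Proof of Theorem 3.** The variable $U$ is bounded, and $v_n^2\asymp D$. Let $\mathcal I$ be either the set of distant pairs or the set of all pairs with $r\ne t$. For bounded $u,u'$ with mean vectors $\mu,\mu'$, define the symmetric bilinear form
$$T(u,u')=\frac1n\sum_{(r,t)\in\mathcal I}u(Z_r)u'(Z_t)W_n(X_r,X_t).$$
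Centering both factors gives
$$T(u,u')=H(u,u')+\frac{|\mathcal I|}n\langle\mu,A\mu'\rangle+o_p\big(\sqrt nD^{1/4}(\|\mu\|+\|\mu'\|)\big),\tag{A.8}$$
where $H$ is the centered form and $|\mathcal I|/n^2\to1$. Indeed, the linear terms have weights in $[0,1]$ that are constant on blocks. Their sums over odd and over even blocks are bounded by Lemma A.1 and (A.7).

By polarization and Proposition A.3, $H(u,u')$ is $O_p(\sqrt D)$ for distant pairs and $O_p(\sqrt D+\tau)$ for all pairs. For $u=U$, Lemma A.2 gives $\|\mu\|=O(n^{-1/2}D^{1/4})$, so $\psi_n=O(1)$. Hence $T(U,U)/v_n-\psi_n\xrightarrow{d}N(0,1)$ for distant pairs. The same holds for all pairs when $a>2$, since then $\tau=o(\sqrt D)$.

We next account for the estimation of $\theta_n$. We have $E[z(X)U]=0$, the matrix $E[z(X)z(X)']$ is uniformly positive definite, and $\sum_{j\le b}\beta_j\le C\Lambda_D(b)$. Blocking as above gives
$$|\hat\theta-\theta_n|=o_p(n^{-1/2}D^{1/4}).$$
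By (A.8), $T(z_i,z_j)=O_p(n)$. Also $T(U,z_i)=O_p(\sqrt nD^{1/4})$, with an extra $O_p(\tau)$ when all pairs are used. Replacing $U_t$ by $\hat\varepsilon_t$ therefore changes the statistic by
$$o_p(\sqrt D)\ \text{ for distant pairs},\qquad o_p(\sqrt D+\tau)\ \text{ for all pairs}.\tag{A.9}$$

Finally, $W_n^2/D$ satisfies Assumption A.3(ii), with the map $F_x\otimes F_x/\sqrt D$ and the operator $A\otimes A$. Applying (A.8) to this kernel with $u=u'=U^2$ shows that $\hat v_n^2$, computed from the $U_t$, equals $v_n^2+o_p(D)$. Using the residuals changes it by $o_p(D)$, because $\max_t|\hat\varepsilon_t-U_t|=o_p(1)$ and $EW_n^2(X_r,X_t)\le CD$ for $r\ne t$. $\square$

The next lemma handles nearby pairs without any condition on densities of three or more regressors.

**Lemma A.4.** *Let $I$ be an interval of length $\ell\le k_nb$, and let $B$ be $A$ or the identity. Then*
$$\mathcal Q_B(I):=\sum_{r\ne t\in I}\langle\xi_r,B\xi_t\rangle=G_I+E_I,$$
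*where $G_I$ and $E_I$ are functions of $Z_I$ satisfying*
$$EG_I=0,\qquad(EG_I^2)^{1/2}\le C\ell\sqrt D\log n,\qquad E|E_I|\le C\ell\tau .$$

**Proof of Lemma A.4.** Each summand is bounded by $CD$. Its expected absolute value is at most $C$, because $J<\infty$. Both bounds also hold when its two arguments are independent. Put the pairs with $|r-t|=1$ into $E_I$.

Assign every other pair to the largest dyadic length $\lambda$ at which the dyadic intervals containing $r$ and $t$ are neither equal nor adjacent. This partitions the pairs into rectangles $I'\times I''$. For each $\lambda=1,2,4,\dots$ below $\ell$ there are at most $C\ell/\lambda$ rectangles. Their sides have length at most $\lambda$ and lie more than $\lambda$ apart.

Let $\mathcal S$ be the sum over one rectangle. Let $\mathcal S^*$ be the same sum after Lemma A.1 has made its two sides independent. By (A.7), $E\mathcal S^*=0$ and $E\mathcal S^{*2}\le C\lambda^2D$. The two bounds on the summands give
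$$E|\mathcal S-\mathcal S^*|\le C\lambda^2\min(1,D\beta_\lambda).$$
Let $G_I$ be the conditional expectation, given $Z_I$, of the sum of all the $\mathcal S^*$. The triangle inequality gives both bounds, since the sum of $\lambda\min(1,D\beta_\lambda)$ over dyadic $\lambda\le\ell$ is at most $C\tau$. $\square$

**Proof of Proposition A.3.** Let $I_1,\dots,I_N$ be the blocks.

*Step 1: nearby pairs.* We have
$$nH^{\rm near}=\sum_{i=1}^{N-1}\mathcal Q_A(I_i\cup I_{i+1})-\sum_{i=2}^{N-1}\mathcal Q_A(I_i).$$
The terms $E_I$ of Lemma A.4 contribute $O_p(\tau)$ to $H^{\rm near}$. Split the terms $G_I$ in each sum according to $i$ modulo $3$. Within a class they can be replaced by independent copies outside an event of probability $N\beta_b\to0$. They contribute $O_p(\sqrt{D/N}\log n)=o_p(\sqrt D)$.

*Step 2: distant pairs.* Put $\Xi_i=\sum_{t\in I_i}\xi_t$. For any set $\mathcal P$ of pairs with $|i-j|\ge2$, we claim that
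$$\sum_{(i,j)\in\mathcal P}\langle\Xi_i,A\Xi_j\rangle=O_p\big(b\sqrt{D|\mathcal P|}\big).\tag{A.10}$$
Every pair avoids some residue modulo $3$, so we may assume that all pairs avoid the same residue. The remaining blocks form runs of at most two blocks, and Lemma A.1 makes these runs independent with probability tending to one.

The two blocks of a pair lie in different runs. Terms belonging to different unordered pairs of runs are uncorrelated, and each pair of runs carries at most eight terms. Each term has second moment at most $Cb^2D$. This proves (A.10), and hence $H^{\rm gap}=O_p(\sqrt D)$.

*Step 3: reduction to independent vectors.* Let $u=U$ and $M=\lfloor N/k_n\rfloor$. For $1\le i\le M$, merge the blocks numbered $(i-1)k_n+1,\dots,ik_n-1$ into a group of length $\ell=(k_n-1)b$. Let $\eta_i$ be $\ell^{-1/2}$ times the sum of $\xi_t$ over this group.

All but $o(N^2)$ distant pairs of blocks join two different groups, and the others contribute $o_p(\sqrt D)$ by (A.10). By Lemma A.1 we may treat the $\eta_i$ as i.i.d., with covariance $\Gamma=\Gamma_\ell$. Since $M\ell/n\to1$, it remains to study
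$$\tilde H=\frac1M\sum_{i\ne j}\langle\eta_i,A\eta_j\rangle .$$
We have $v_n^2=2\operatorname{tr}(A\Gamma^0A\Gamma^0)$. So (A.7) gives $\operatorname{var}\tilde H=v_n^2+o(D)$.

*Step 4: truncation.* With $I$ the first group, $\|\eta_1\|^2\le C_2D+|\mathcal Q_{\rm Id}(I)|/\ell$. By Lemma A.4 and (A.6), the last term has mean $o(D)$. Thus
$$E[\|\eta_1\|^2\mathbf 1(\|\eta_1\|^2>2C_2D)]=o(D).$$
Write $\eta_i=\eta_i'+\eta_i''$, where $\eta_i'$ is the centered version of $\eta_i\mathbf 1(\|\eta_i\|^2\le2C_2D)$. The covariance operators $\Gamma'$ and $\Gamma''$ of the two parts are dominated by $\Gamma$, and $\operatorname{tr}\Gamma''=o(D)$. Therefore
$$\|\Gamma''\|^2_{\rm HS}\le\operatorname{tr}(\Gamma''\Gamma)\le\|\Gamma^0\|_{\rm op}\operatorname{tr}\Gamma''+\|\Gamma\|_{\rm HS}\|\Gamma-\Gamma^0\|_{\rm HS}=o(D).$$
Replacing every $\eta_i$ by $\eta_i'$ changes $\tilde H$ by $o(\sqrt D)$ in $L_2$.

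*Step 5: normality.* Put $H_{ij}=\langle\eta_i',A\eta_j'\rangle$, so that $EH_{12}^2\asymp D$ and $|H_{12}|\le CD$. We use Proposition 3.2 of de Jong (1987). For a degenerate symmetric kernel of i.i.d. variables, it states that the standardized sum is asymptotically $N(0,1)$ if
$$M^{-2}EH_{12}^4+M^{-1}E(H_{12}^2H_{13}^2)+E(H_{12}H_{23}H_{34}H_{41})=o\big((EH_{12}^2)^2\big).$$
The three terms are at most $CD^3/M^2$, $CD^2\|\Gamma\|_{\rm op}/M$ and $\|\Gamma\|_{\rm op}^2\|\Gamma\|_{\rm HS}^2$, respectively. Each is $o(D^2)$ by (A.6) and (A.7). $\square$

**Proof of Theorem 4.** (i) Increasing $a$ shrinks the class of processes. We may therefore assume that $4/3<a<2$ and $\gamma(1+1/a)<1$.

Partition $\mathbb G$ into equal cubes of volume $\kappa\asymp1/D$, small enough that $W_n(x,y)\ge cD$ for $x,y$ in the same cube. Take the episode process with the single length $l=\lfloor D^{1/a}\rfloor$, and with
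$$w_{q,l}=c_3\kappa^2,\qquad\varphi_q=\mathbf 1_{B_q},\qquad\zeta\equiv0 .$$
For small $c_3$, (A.2) holds. So this is a null process with $\theta_n=0$, $w\asymp1/D$ and $f_0\equiv1$.

Partition $\{1,\dots,n\}$ into *units*: the sets of times governed by one episode, and the remaining single times. Given the units and the regressors, $Y_t$ is constant on each unit, and the values on different units are independent fair signs.

The conditional mean of $T(Y,Y)$, taken over all pairs, is therefore $n^{-1}$ times the sum of $W_n(X_r,X_t)$ over pairs within units. All these terms are positive. The number of episodes meeting the sample is Poisson with mean of order $nw/l\to\infty$. A fraction $o_p(1)$ of them overlap another episode or an end of the sample. With probability tending to one, the conditional mean is thus at least
$$c\,n^{-1}(nw/l)\,l^2D\ge cl .$$

Given the units, their cubes are independent and uniform. For distinct units $I$ and $I'$,
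$$E\Big[\Big(\sum_{r\in I,\,t\in I'}W_n(X_r,X_t)\Big)^2\,\Big|\,\text{units}\Big]\le CD|I|^2|I'|^2 .$$
Moreover, $E\sum_I|I|^2\le n+Cnwl=O(n)$. Hence the conditional variance of $T(Y,Y)$ is $O_p(D)$.

Now $l/\sqrt D\to\infty$ and $\tau=O(l)$. By (A.9), $T_n\ge cl$ with probability tending to one. The proof of Theorem 3 gives $\hat v_n/v_n\to1$ in probability, with $v_n\asymp\sqrt D$. So $T_n/\hat v_n\to\infty$ in probability.

(ii) Part (i) forces $c_n\to\infty$. Under i.i.d. local alternatives, Theorem 3(ii) gives $T_n/\hat v_n=O_p(1)$. $\square$
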